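# EXPONENTIAL BOUNDS ON FACE DEFICITS OF GAUSSIAN POLYTOPES, BY COUNTING OPTIMAL BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [9] Donoho and Tanner bounded the expected number, and the expected fraction, of $k$-faces that the simplex $T^{N-1}$ or the cross-polytope $C^N$ loses under an $n\times N$ standard Gaussian matrix, where $0<k<n<N$. When $k/n$ lies a fraction $\theta$ below their strong, respectively weak, threshold, the bounds are a polynomial in $N$ times

$$\exp(-n\theta\,\Omega_S),\qquad\text{respectively}\qquad \exp(-n\theta^2\,\Omega_W).$$

Their proof rests on integral geometry and on estimates of polytope angles from three earlier papers.

We give a short, self-contained proof of both bounds, with the same exponents and smaller prefactors. A lost face is witnessed by an optimal basis of a linear program, and two Gaussian identities control the probability that a given basis is such a witness. The argument uses no angle sums, kinematic formulas, Gaussian comparison inequalities or asymptotic expansions. It also proves the inequalities $\Omega_S\ge 1/2$ and $\Omega_W\ge 1/4$, which are numerical findings in [9].

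**Keywords.** Neighborly polytopes, compressed sensing, linear programming, Gaussian matrices, Mills' ratio

## 1. INTRODUCTION

Let $Q$ be the simplex $T^{N-1}=\operatorname{conv}\{e_i\}$ or the cross-polytope $C^N=\operatorname{conv}\{\pm e_i\}$ in $\mathbb R^N$. Let $A$ be an $n\times N$ matrix with iid standard Normal entries, and let $f_k$ count $k$-dimensional faces. Throughout, $0<k<n<N$, which is the range of triples fixed in the opening paragraph of [9].

**1.1. Three Existence Problems.** If the *face deficit* $f_k(Q)-\mathcal E f_k(AQ)$ is less than 1, then some matrices $A$ lose no $k$-face. Such matrices yield neighborly polytopes and, for $Q=C^N$, real codes in which linear programming corrects every pattern of $k$ errors. If the deficit is only a small fraction of $f_k(Q)$, then $\ell_1$ minimization recovers most $k$-sparse vectors $x$ from $Ax$, with a positivity constraint in the simplex case. Donoho and Tanner [9] derive finite-$N$ answers to all three problems from two exponential bounds, their Theorems 2.1 and 2.2. We reprove those two bounds.

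**1.2. Counting Faces by Angles.** The existing proof starts from a formula of Affentranger and Schneider [1] and Vershik and Sporyshev [21], which applies to Gaussian matrices by [3]. The formula expresses the deficit as a sum of products of internal and external angles, over faces of dimensions $n+1,n+3,\dots$. The papers [6, 7, 8] estimate these angles by saddlepoint and Laplace methods, control the remainders, and locate the largest term. The paper [9] imports the resulting inequalities and expands their exponents at the thresholds.

**1.3. Counting Bases Instead.** We look for a hyperplane exposing a given face by solving a linear program in $n+1$ variables. If the search fails, an optimal basis involving $n+1$ columns certifies the failure. These columns satisfy a single linear relation, whose direction is uniformly distributed. Given the relation, the length of the basic solution is governed by one exponential random variable. A union bound over bases and a Chernoff bound then produce the Donoho–Tanner exponent directly.

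**1.4. The Paper.** Section 2 states the results and Section 3 discusses related methods. Section 4 contains the probabilistic argument. Section 5 converts its conclusion into a tangent-line bound, from which Sections 6 and 7 deduce the two theorems. The Appendix proves the facts we need about Mills' ratio. Beyond elementary calculus and probability, we quote only the existence of optimal bases in linear programming.

## 2. MAIN RESULTS

**2.1. The Exponents.** Put $b=1$ for $Q=T^{N-1}$ and $b=2$ for $Q=C^N$. Let $\phi$ be the standard Normal density, and set

$$q(s)=\int_s^\infty\phi,\qquad p(s)=b\,q(s),\qquad H(x)=-x\log x-(1-x)\log(1-x).$$

For $0<\rho<1$, let $s_\rho>0$ be the unique solution (Lemma 8.1) of

$$s\,q(s)=(1-\rho)\,\phi(s).\tag{2.1}$$

Set $\delta=n/N$. Suppressing the dependence on $\delta$ and $Q$, define

$$\begin{aligned}
\Psi_{ext}&=\min_{t>0}\big[\delta t^2/2-(1-\delta)\log(1-p(t))\big],\\
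\Psi_{int}(\rho)&=-\delta\big[(1-\rho)\log q(s_\rho)+s_\rho^2/2\big],\\
\Psi_{net}(\rho)&=H(\delta)+\delta H(\rho)+\delta\log b-\Psi_{int}(\rho)-\Psi_{ext},\\
\Psi_{face}(\rho)&=H(\delta\rho)+\delta\rho\log b.
\end{aligned}$$

These are the exponents of [8, Section 2] used in [9]. To recover the form given there, substitute $t=\sqrt2\,x$ and $y_\rho=\rho s_\rho/(1-\rho)$, and use (2.1). Write

$$F=\Psi_{net}'/\delta,\qquad \psi=(\Psi_{net}-\Psi_{face})/\delta .$$

The strong threshold $\rho_S$ is the first zero of $\Psi_{net}$, and the weak threshold $\rho_W$ is the zero of $\psi'$. Both exist by Lemma 5.1. The rates of [9, (5.5) and (6.2)] are

$$\Omega_S=\rho_S\min_{0<\rho\le\rho_S}F(\rho),\qquad 
\Omega_W=\tfrac12\rho_W^2\min_{0<\rho\le\rho_W}\big(-\psi''(\rho)\big).$$

**2.2. Absolute Agreement.**

**Theorem 2.1** (Face Deficit). *Let $0<k<n<N$ and $0<\theta<1$, and suppose $k/n\le(1-\theta)\rho_S$. Then*

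$$f_k(Q)-\mathcal E f_k(AQ)\le \frac b{14}\,N^2(N+2)^3\exp(-n\theta\,\Omega_S).$$

Since $\frac1{14}<c_S(T)=\frac{15}{32\pi^{3/2}}$ and $\frac17<c_S(C)=\frac{25}{16\pi^2}$, this implies Theorem 2.1 of [9].

**2.3. Relative Agreement.**

**Theorem 2.2** (Fractional Face Deficit). *Let $0<k<n<N$ and $0<\theta<1$, and suppose $k/n\le(1-\theta)\rho_W$. Then*

$$\frac{f_k(Q)-\mathcal E f_k(AQ)}{f_k(Q)}\le 22\,N^3(N-2)\exp(-n\theta^2\,\Omega_W).$$

The prefactor in Theorem 2.2 of [9] is $c_W(Q)N^3(N+2)^3$, where $c_W(T)=\frac{375\sqrt2}{512\pi}$ and $c_W(C)=\frac{625\sqrt2}{512\pi^{3/2}}$ both exceed $0.3$. Ours is strictly smaller, because the AM–GM inequality for $N-2,\,2,\,2$ gives $108(N-2)\le(N+2)^3$.

**2.4. Simplified Rates.** The same calculus establishes the following facts.

**Proposition 2.3.** *For $0<\delta<1$ and either choice of $Q$, we have $F'<0$ on $(0,1)$ and*

$$\Omega_S\ge\tfrac12,\qquad \Omega_W\ge\tfrac14,\qquad \rho_W>\big[2+2\log(1/\delta)\big]^{-1}.$$

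In [9] these are Findings 5.1, 2.1 and 2.2 and the second half of Finding 4.1, which rely on numerical evaluation. We do not treat the first half of Finding 4.1, which concerns $\rho_S$.

## 3. RELATION TO OTHER APPROACHES

**3.1. Other Routes to Exponential Bounds.** Two methods are known that avoid estimating individual angles.

The first rests on Gordon's comparison theorem for Gaussian processes. Rudelson and Vershynin [16] used it to obtain finite-$N$ bounds with non-sharp constants. Stojnic [20] used an exponential form of it to bound the failure probability for a fixed face. After a multi-parameter optimization, he showed that the asymptotic rate agrees with the geometric one.

The second is conic integral geometry. Amelunxen, Lotz, McCoy and Tropp [2] combine the kinematic formula with concentration of intrinsic volumes. McCoy and Tropp [14] obtain exponential moments of intrinsic volumes from a Steiner formula.

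Both methods are much more general than ours, but each begins with a substantial theorem, and its output would still have to be compared with $\Omega_S$ and $\Omega_W$. Here the elementary Lemma 4.1 takes the place of that theorem, and the bound comes out already expressed through $\Psi_{net}$.

**3.2. Sources of the Ingredients.** Summing over subsets of sample points goes back to Rényi and Sulanke [15], and is basic to Borgwardt's analysis of random linear programs [5]. The exposing functional is the usual dual certificate of sparse recovery [11].

The closest argument we know is the proof by Leroux and Rademacher [13, Theorem 7] of a formula from [12] for the number of *facets* of a Gaussian polytope. Lemma 4.1(a) is the $n\times(n+1)$ version of their computation, and rests on a classical property of Wishart matrices. Frick, Newman and Pegden [10] exploit the fact that the affine relation among Gaussian points can itself be represented by a Gaussian vector.

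The inequalities (8.2) are equivalent to those of Birnbaum [4] and Sampford [17]. The evaluation at the weak threshold in Lemma 5.1(b) parallels [19]. Expanding to first order at $\rho_S$ and to second order at $\rho_W$ is the plan of [9].

We have not found elsewhere the use of optimal bases, together with the identity in Lemma 4.1(b), to bound the loss of faces of arbitrary dimension.

## 4. ANALYSIS OF A SINGLE FACE

Call a $k$-face $G$ of $Q$ *lost* if $AG$ is not a $k$-face of $AQ$. By symmetry, every $k$-face is lost with the same probability $P$. Distinct $k$-faces almost surely have distinct images, so

$$f_k(Q)-\mathcal E f_k(AQ)\le f_k(Q)\,P,\qquad f_k(Q)=b^{k+1}\binom N{k+1}.\tag{4.1}$$

**4.1. One Basis.** Let $B$ be an $n\times(n+1)$ standard Gaussian matrix. Its kernel is a uniformly distributed line. Almost surely this line contains exactly one vector $(\lambda,-\mu)\in\mathbb R^{k+1}\times\mathbb R^{n-k}$ with $\sum\lambda_i=1$. Put

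$$\alpha=\sum\mu_j,\qquad z=(\underbrace{\alpha,\dots,\alpha}_{k+1},\underbrace{1,\dots,1}_{n-k}),\qquad Z=|z|^2=(k+1)\alpha^2+n-k.$$

Since $z\perp\ker B$, the equation $B^Ty=z$ has a unique solution $y\in\mathbb R^n$.

**Lemma 4.1.**

(a) *$Z/|y|^2$ is independent of $\ker B$, and $\operatorname{Prob}\{Z/|y|^2\ge x\}=e^{-x/2}$ for $x\ge0$.*

(b) *$\mathcal E\big[e^{-s^2Z/2}\,1_{\{\mu\ge0\}}\big]=q(s)^{n-k}$ for $s\ge0$.*

**Proof.** (a) Let $W=BB^T$ and $V=B^TW^{-1/2}$, so that $V$ has orthonormal columns. Replace $B$ by $BO$, where $O$ is an independent uniform orthogonal matrix. This preserves the law of $B$, leaves $W$ unchanged, and makes $V$ a uniform frame whatever $B$ was. Hence $V$ and $W$ are independent.

The line $\ker B=\ker V^T$, and therefore $z$, depends only on $V$. Also $y=W^{-1/2}V^Tz$ and $|V^Tz|^2=Z$. The law of $W$ is invariant under orthogonal conjugation, so given $V$, the variable $Z/|y|^2$ is distributed as $1/(W^{-1})_{11}$. This is the squared distance in $\mathbb R^{n+1}$ from the first row of $B$ to the span of the other $n-1$ rows. Its law is $\chi^2_2$, which has tail $e^{-x/2}$.

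(b) Represent $\ker B$ as the span of a standard Gaussian vector. Write the sum of its first $k+1$ entries as $\sqrt{k+1}\,\xi$, and multiply the remaining entries by $-\operatorname{sign}\xi$ to obtain $\eta\in\mathbb R^{n-k}$. Then $\xi,\eta_1,\dots,\eta_{n-k}$ are iid standard Normal, and

$$\mu=\frac{\eta}{\sqrt{k+1}\,|\xi|},\qquad Z=\frac{(\sum\eta_j)^2}{\xi^2}+n-k .$$

We use the classical integral $L(c):=\mathcal E e^{-c^2/(2\xi^2)}=e^{-c}$ for $c\ge0$. (Differentiating and substituting $\xi\mapsto c/\xi$ gives $L'=-L$, and $L(0)=1$.) Integrating first over $\xi$, we find that the expectation in (b) equals

$$e^{-(n-k)s^2/2}\,\mathcal E\big[e^{-s\sum\eta_j}1_{\{\eta\ge0\}}\big]=\Big(\int_0^\infty\phi(x+s)\,dx\Big)^{n-k}=q(s)^{n-k}.\qquad\square$$

**4.2. The Sum over Bases.**

**Proposition 4.2.** *If $s\ge0$ and $p(s)\le\frac{n-k}{N-k}$, then*

$$P\le N\binom{N-k}{n-k}K,\qquad\text{where}\quad K=p(s)^{n-k}\exp\big((n+1)s^2/2-N\Psi_{ext}\big).$$

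**Proof.** *Step 1: a lost face has a witness.* Let $a_1,\dots,a_N$ be the columns of $A$. Adjoin two further independent Gaussian columns $a_{N+1},a_{N+2}$; they serve only to make the exponents in Step 3 match. Let $S=\{1,\dots,k+1\}$. Let $\Sigma=\{1\}$ for the simplex and $\Sigma=\{\pm1\}$ for the cross-polytope. Consider the following program in $(y,\alpha)\in\mathbb R^{n+1}$:

$$\max\ \alpha\quad\text{subject to}\quad a_i\cdot y=\alpha\ \ (i\in S),\qquad \sigma a_j\cdot y\le1\ \ (j\notin S,\ \sigma\in\Sigma).$$

The origin is feasible. If some feasible point has $\alpha>1$, then $y$ exposes the $k$-simplex $\operatorname{conv}\{a_i:i\in S\}$ as a face of $AQ$. So if the face $\operatorname{conv}\{e_i:i\in S\}$ is lost, the value of the program lies in $[0,1]$.

Almost surely the equality constraints are independent and the constraint normals span $\mathbb R^{n+1}$. A feasible program of this kind with finite value has an *optimal basis* [18]. This is a set of $n+1$ linearly independent constraints, including the equalities, which are tight at an optimal point and whose normals combine to give the objective, with nonnegative weights on the inequalities. (Apply the theorems of Farkas and Carathéodory at an optimal vertex.)

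Thus there are a set $J$ of $n-k$ indices outside $S$, signs $\sigma_j\in\Sigma$, and weights $\lambda_i\in\mathbb R$ and $\mu_j\ge0$, such that

$$\sigma_ja_j\cdot y=1\ \ (j\in J),\qquad \sum_S\lambda_i=1,\qquad \sum_S\lambda_ia_i=\sum_J\mu_j\sigma_ja_j .$$

Taking the inner product of the last relation with $y$ gives $\alpha=\sum\mu_j$.

*Step 2: the probability of one witness.* There are $\binom{N-k+1}{n-k}b^{n-k}$ choices of $(J,\sigma)$. By symmetry we may take $J=\{k+2,\dots,n+1\}$ and all $\sigma_j=1$. Then $\lambda,\mu,\alpha,y$ are the quantities that Section 4.1 attaches to $B=[a_1,\dots,a_{n+1}]$. With $y$ defined from $B$ in that way, put

$$M=\max\big\{0,\ \sigma a_j\cdot y/|y|\ :\ j>n+1,\ \sigma\in\Sigma\big\}.$$

Given $B$, the $m=N-n+1$ variables $a_j\cdot y/|y|$ are iid standard Normal, so $M$ is independent of $B$.

For this basis to be a witness we need $\mu\ge0$, $Z\le n+1$ and $M|y|\le1$. The last condition says that $Z/|y|^2\ge ZM^2$. By Lemma 4.1(a), it has probability $e^{-ZM^2/2}$ given $\ker B$ and $M$. The union bound therefore gives

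$$P\le\binom{N-k+1}{n-k}\,\mathcal E\,h(M),\qquad h(t):=b^{n-k}\,\mathcal E\big[e^{-t^2Z/2}\,1_{\{\mu\ge0,\ Z\le n+1\}}\big].\tag{4.2}$$

*Step 3: a Chernoff bound.* We claim that

$$(1-p(t))^{N-n}\,h(t)\le K\qquad\text{for all }t\ge0.\tag{4.3}$$

For $t\le s$, the constraint $Z\le n+1$ and Lemma 4.1(b) give

$$h(t)\le e^{(n+1)(s^2-t^2)/2}\,p(s)^{n-k}.$$

Then (4.3) follows, because $(1-p(t))^{N-n}e^{-nt^2/2}\le e^{-N\Psi_{ext}}$ by the definition of $\Psi_{ext}$.

For $t>s$, Lemma 4.1(b) gives $h(t)\le p(t)^{n-k}$. The function $v^{n-k}(1-v)^{N-n}$ increases on $[0,\frac{n-k}{N-k}]$. So the left side of (4.3) is at most $(1-p(s))^{N-n}p(s)^{n-k}$, which is again at most $K$.

Finally, $1-p(M)$ is at least the maximum $U$ of $m$ independent uniform variables on $[0,1]$, with equality for the cross-polytope. Since $U$ has density $mu^{m-1}$, (4.3) gives $\mathcal E h(M)\le K\,\mathcal E\,U^{-(m-1)}=mK$. Insert this in (4.2), and note that

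$$m\binom{N-k+1}{n-k}=(N-k+1)\binom{N-k}{n-k}\le N\binom{N-k}{n-k}.\qquad\square$$

## 5. ANALYSIS OF THE EXPONENTS

Put $v_\rho=\delta(1-\rho)/(1-\delta\rho)$, so that $1-v_\rho=(1-\delta)/(1-\delta\rho)$. Collecting the entropy terms in the definition of $\psi$ gives

$$\delta\,\psi(\rho)=\delta(1-\rho)\log\frac{p(s_\rho)}{v_\rho}+\frac{\delta s_\rho^2}{2}-(1-\delta)\log(1-v_\rho)-\Psi_{ext}.\tag{5.1}$$

**Lemma 5.1.**

(a) *For $0<\rho<1$,*
$$\psi'(\rho)=\log\frac{v_\rho}{p(s_\rho)},\qquad \frac1{2\rho^2}\le-\psi''(\rho)\le\frac1{\rho^2}+\frac1{1-\rho}.$$

(b) *$\psi'$ has a unique zero $\rho_W$. It satisfies $\psi(\rho_W)=0$ and $1/\rho_W<2\log(e/\delta)$.*

(c) *If $x=\rho/\rho_W\le1$, then $\psi(\rho)\le-\Omega_W(1-x)^2$ and $\psi(\rho)\le\frac12(1-x+\log x)$.*

(d) *$\Psi_{net}$ has a first zero $\rho_S\in(0,\rho_W)$, and $F(\rho_S)\ge0$.*

**Proof.** (a) Regard the right side of (5.1) as a function of three free variables $\rho,s,v$. Its $s$-derivative vanishes at $s_\rho$ by (2.1), and its $v$-derivative vanishes at $v_\rho$. Only the explicit dependence on $\rho$ remains, and this gives $\psi'$. Differentiating again,

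$$-\psi''(\rho)=\frac{d}{d\rho}\log q(s_\rho)+\frac{1-v_\rho}{1-\rho}.$$

The bounds now follow from (8.2) in the Appendix.

(b) By (a), $\psi'$ decreases strictly from $+\infty$ to $-\infty$. At its zero $\rho=\rho_W$, write $s=s_\rho$, so that $p(s)=v_\rho$. Then (2.1) gives $b\phi(s)=\delta s/(1-\delta\rho)$, that is,

$$\delta s=\frac{(1-\delta)\,b\phi(s)}{1-p(s)}.$$

So $s$ is a critical point of the function minimized in $\Psi_{ext}$. That function is convex, because $1-p$ is concave on $(0,\infty)$. Hence $s$ is the minimizer, and (5.1) gives $\psi(\rho_W)=0$.

Still at $\rho=\rho_W$, the weighted AM–GM inequality and (8.1) give

$$\frac1\delta=\rho+\frac{1-\rho}{p(s)}\ge p(s)^{-(1-\rho)}\ge\exp\frac{(1-\rho)^2}{2\rho}>\exp\Big(\frac1{2\rho}-1\Big).$$

(c) By (b), $\psi(\rho)=\int_\rho^{\rho_W}(r-\rho)\,\psi''(r)\,dr$. Insert the bounds $\psi''(r)\le-2\Omega_W/\rho_W^2$ and $\psi''(r)\le-1/(2r^2)$ in turn.

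(d) The function $\Psi_{net}=\delta\psi+\Psi_{face}$ tends to $-\infty$ as $\rho\to0$, by (c). It is positive at $\rho_W$, by (b). So it has a first zero in between, and its derivative there is nonnegative. $\square$

Both theorems follow from the next inequality.

**Lemma 5.2** (Tangent-Line Bound). *If $k/n\le r\le\rho_W$, then*

$$P\le N\exp\big(s_r^2/2+n\psi(r)-(nr-k)\,\psi'(r)\big).$$

**Proof.** Since $\psi'(r)\ge0$, we have $p(s_r)\le v_r\le v_{k/n}=\frac{n-k}{N-k}$. So Proposition 4.2 applies with $s=s_r$. The binomial theorem gives $\binom{N-k}{n-k}\le v_r^{-(n-k)}(1-v_r)^{-(N-n)}$. Hence

$$\log\frac PN\le\frac{s_r^2}2+\Big[(n-k)\log\frac{p(s_r)}{v_r}+\frac{ns_r^2}2-(N-n)\log(1-v_r)-N\Psi_{ext}\Big].$$

By (5.1) and Lemma 5.1(a), the bracket equals $n\psi(r)-(nr-k)\psi'(r)$. $\square$

## 6. ANALYSIS OF THE FACE DEFICIT

**Proof of Theorem 2.1.** Take $r=\rho_S$. Since $k\ge1$ and $\Psi_{face}$ is concave,

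$$f_k(Q)\le\frac{bN}2\,b^k\binom Nk\le\frac{bN}2\,e^{N\Psi_{face}(k/n)}\le\frac{bN}2\exp\big(N\Psi_{face}(r)-(nr-k)\Psi_{face}'(r)/\delta\big).$$

Multiply this by the bound of Lemma 5.2. The exponents add up to $s_r^2/2+N\Psi_{net}(r)-(nr-k)F(r)$. Here $\Psi_{net}(r)=0$, and $(nr-k)F(r)\ge n\theta rF(r)\ge n\theta\,\Omega_S$. By (4.1),

$$f_k(Q)-\mathcal E f_k(AQ)\le\frac b2\,N^2\,e^{s_r^2/2}\exp(-n\theta\,\Omega_S).$$

It remains to show that $e^{s_r^2/2}\le(N+2)^3/7$. We have $r>k/n\ge1/n$, and $s_r^2\le1/r-1$ by (8.1).

If $n\le11$, then

$$e^{s_r^2/2}\le e^{(n-1)/2}\le(n+3)^3/7\le(N+2)^3/7.$$

The middle inequality needs checking only at $n=1$ and $n=11$, because $(n-1)/2-3\log(n+3)$ is convex. At those points it reads $1\le64/7$ and $e^5\le392$.

Now let $n\ge12$. Since $\log x\le ex-2$, parts (c) and (b) of Lemma 5.1 give

$$\psi(r)\le-\frac12+\frac{(e-1)r}{2\rho_W}\le-\frac12+(e-1)\,r\log\frac{eN}n .$$

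Since $H(x)\le x\log(e/x)$ and $\delta r>1/N$, we also have $\Psi_{face}(r)/\delta\le r\log(2eN)$. But $\psi(r)+\Psi_{face}(r)/\delta=0$, so

$$\frac1{2r}\le(e-1)\log\frac{eN}n+\log(2eN).$$

Therefore $e^{s_r^2/2}\le2e^{e-1/2}N(N/n)^{e-1}\le19N^3/n^2<N^3/7$. $\square$

## 7. ANALYSIS OF THE FRACTIONAL FACE DEFICIT

**Proof of Theorem 2.2.** By (4.1) it suffices to bound $P$. Take $r=(k+1)/n$. We claim that

$$P\le N(N-2)\exp\big(-n\,\Omega_W\,(1-r/\rho_W)_+^2\big).\tag{7.1}$$

This is trivial if $r\ge\rho_W$. Otherwise Lemma 5.2 reads

$$P\le N\,\frac{p(s_r)\,e^{s_r^2/2}}{v_r}\,e^{n\psi(r)}.$$

Here $p(s_r)e^{s_r^2/2}\le1$ by (8.1), and $v_r=\frac{n-k-1}{N-k-1}\ge\frac1{N-2}$ because $r<1$ and $k\ge1$. Lemma 5.1(c) then gives (7.1).

Put $\epsilon=1/(n\rho_W)$. By hypothesis, $(1-r/\rho_W)_+^2\ge(\theta-\epsilon)_+^2\ge\theta^2-2\epsilon$. Hence

$$P\le N(N-2)\,e^{2\Omega_W/\rho_W}\exp(-n\theta^2\,\Omega_W).$$

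It remains to show that $e^{2\Omega_W/\rho_W}\le22N^2$. By Lemma 5.1(a),

$$\frac{2\Omega_W}{\rho_W}\le\rho_W\Big(\frac1{\rho^2}+\frac1{1-\rho}\Big)\qquad\text{for every }\rho\le\rho_W .$$

If $\rho_W\le2/3$, take $\rho=\rho_W$. The right side is at most $1/\rho_W+2<4+2\log(N/n)$, and $e^4N^2/n^2<14N^2$ since $n\ge2$.

If $\rho_W>2/3$, take $\rho=2/3$. The right side is at most $21/4$, and $e^{21/4}<191<22N^2$ since $N\ge3$. $\square$

## 8. APPENDIX: MILLS' RATIO AND THE SIMPLIFIED RATES

**8.1. Behaviour of $s_\rho$.**

**Lemma 8.1.** *Equation (2.1) has a unique solution $s_\rho>0$, which decreases smoothly from $\infty$ to $0$ as $\rho$ runs over $(0,1)$. Moreover,*

$$s_\rho^2\le\frac1\rho-1\le-2\log\big(2q(s_\rho)\big),\tag{8.1}$$

$$\frac1{2\rho^2}\le\frac d{d\rho}\log q(s_\rho)\le\frac1{\rho^2}.\tag{8.2}$$

**Proof.** Let $I_j(s)=\int_0^\infty x^je^{-sx-x^2/2}\,dx$. Then $I_0=q/\phi$ and $I_j'=-I_{j+1}$. Integration by parts gives

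$$sI_0+I_1=1,\qquad sI_1+I_2=I_0,\qquad sI_2+I_3=2I_1.$$

So (2.1) says that $I_1(s)=\rho$. Since $I_1'<0$ and $I_1$ runs from $1$ to $0$ on $[0,\infty)$, the first assertion follows. We also obtain

$$\frac d{d\rho}\log q(s_\rho)=\frac1{I_0I_2}.$$

Two applications of the Cauchy–Schwarz inequality give

$$I_1^2\le I_0I_2=sI_1I_2+I_2^2=2I_1^2-(I_1I_3-I_2^2)\le2I_1^2,$$

which is (8.2). Integrating its lower bound from $\rho$ to $1$, and using $q(0)=1/2$, gives the second inequality in (8.1). The first follows from $1-\rho=sI_0\ge s^2I_1=s^2\rho$. $\square$

**8.2. Proof of Proposition 2.3.** This subsection is not needed for the two theorems.

The bounds on $\Omega_W$ and $\rho_W$ are immediate from parts (a) and (b) of Lemma 5.1. Differentiating as in part (a) gives

$$F(\rho)=\log\frac{1-\rho}{\rho}-\log q(s_\rho).$$

So $F'<0$ by (8.2), and $\Omega_S=\rho_SF(\rho_S)$. For $\rho\le\frac12$, (8.1) gives $F(\rho)\ge\log2+\frac12(\frac1\rho-1)>\frac1{2\rho}$. It therefore suffices to show that $\Psi_{net}(\frac12)>0$, since then $\rho_S<\frac12$. With $s=s_{1/2}$,

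$$\Psi_{net}(\tfrac12)=\big[H(\delta)+\delta\log b-\Psi_{ext}\big]+\tfrac\delta2\log\big(4q(s)e^{s^2}\big).$$

By (2.1), $4q(s)e^{s^2}=\sqrt{2/\pi}\,e^{s^2/2}/s\ge\sqrt{2e/\pi}>1$, so the last term is positive.

The bracket is nonnegative. If $\delta<b/2$, test the minimum defining $\Psi_{ext}$ at the point $t$ where $p(t)=\delta$. This shows that the bracket is at least $-\delta\log\big(q(t)e^{t^2/2}\big)$, which is positive by (8.1). Otherwise $b=1$ and $\delta\ge\frac12$, and letting $t\to0$ shows that the bracket is at least $H(\delta)-(1-\delta)\log2\ge0$. $\square$

## REFERENCES

[1] F. Affentranger and R. Schneider, *Random projections of regular simplices*, Discrete Comput. Geom. **7** (1992), 219–226.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference **3** (2014), 224–294.

[3] Y. M. Baryshnikov and R. A. Vitale, *Regular simplices and Gaussian samples*, Discrete Comput. Geom. **11** (1994), 141–147.

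[4] Z. W. Birnbaum, *An inequality for Mill's ratio*, Ann. Math. Statist. **13** (1942), 245–246.

[5] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.

[6] D. L. Donoho, *High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension*, Discrete Comput. Geom. **35** (2006), 617–652.

[7] D. L. Donoho and J. Tanner, *Neighborliness of randomly projected simplices in high dimensions*, Proc. Natl. Acad. Sci. USA **102** (2005), 9452–9457.

[8] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. **22** (2009), 1–53.

[9] D. L. Donoho and J. Tanner, *Exponential bounds implying construction of compressed sensing matrices, error-correcting codes and neighborly polytopes by random sampling*, IEEE Trans. Inform. Theory **56** (2010), 2002–2016. Numbering follows the preprint dated July 2008.

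[10] F. Frick, A. Newman and W. Pegden, *Youden's demon is Sylvester's problem*, Mathematika **71** (2025).

[11] J.-J. Fuchs, *On sparse representations in arbitrary redundant bases*, IEEE Trans. Inform. Theory **50** (2004), 1341–1344.

[12] D. Hug, G. O. Munsonius and M. Reitzner, *Asymptotic mean values of Gaussian polytopes*, Beiträge Algebra Geom. **45** (2004), 531–548.

[13] B. Leroux and L. Rademacher, *Estranged facets and $k$-facets of Gaussian random point sets*, arXiv:2307.00687.

[14] M. B. McCoy and J. A. Tropp, *From Steiner formulas for cones to concentration of intrinsic volumes*, Discrete Comput. Geom. **51** (2014), 926–963.

[15] A. Rényi and R. Sulanke, *Über die konvexe Hülle von $n$ zufällig gewählten Punkten*, Z. Wahrsch. Verw. Gebiete **2** (1963), 75–84.

[16] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. **61** (2008), 1025–1045.

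[17] M. R. Sampford, *Some inequalities on Mill's ratio and related functions*, Ann. Math. Statist. **24** (1953), 130–132.

[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[19] M. Stojnic, *A rigorous geometry-probability equivalence in characterization of $\ell_1$-optimization*, arXiv:1303.7287.

[20] M. Stojnic, *Random linear systems with sparse solutions – asymptotics and large deviations*, arXiv:1612.06361.

[21] A. M. Vershik and P. V. Sporyshev, *Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem*, Selecta Math. Soviet. **11** (1992), 181–201.
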